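# ITERATIVE SCHEMES WITH NEARLY LINEAR FINE-GRID COST FOR NONSYMMETRIC AND INDEFINITE ELLIPTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns sparse linear systems which may be both nonsymmetric and indefinite. We assume a Gårding inequality with respect to a weighted graph Laplacian and a one-sided bound on the off-diagonal entries. We give a randomized two-level scheme which, in exact arithmetic and up to logarithmic factors, solves such a system in $m+r\kappa^p$ operations. Here $m$ is the number of nonzero entries, $\kappa$ bounds the inverse in discrete $L^2$, and $r$ counts the eigenvalues of the Laplacian below a polylogarithmic multiple of the Gårding constant. The exponent $p$ depends only on the one-sided bound. Thus neither $\kappa$ nor the coarse dimension multiplies the size of the fine grid, except through logarithms. No elliptic regularity is used. Applications include finite element equations with high-contrast coefficients or oblique derivative conditions, and the location of the low eigenvalues of a weighted graph.

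## 1. INTRODUCTION

Bramble, Leyk, and Pasciak [4] analyzed two approaches to the discrete equations of a nonsymmetric or indefinite elliptic problem. One iterates on the normal equations in $H^1$. The other removes a coarse subspace, on whose complement the problem is coercive. The second approach needed far fewer iterations in their experiments. It suggests that such a problem should cost no more than a definite one, plus a coarse problem whose size does not depend on the fine grid.

Its justification, however, rests on the duality argument of Schatz [16], and hence on regularity. If the coefficients vary strongly from element to element, no mesh much coarser than the finest need be adequate. In this paper we show that the suggested cost can be attained, up to logarithmic factors, without any regularity.

We shall work directly with matrices. Let $D=\operatorname{diag}(\mu_i)$ be a positive diagonal matrix of order $n$. Let $L$ be symmetric, with nonpositive off-diagonal entries and nonnegative row sums. We write

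$$(u,v)=u^tDv,\qquad \|v\|^2=(v,v),\qquad \|v\|_1^2=v^tLv+\|v\|^2,$$

and use $|\cdot|$ for the Euclidean norm and the matrix norm it induces. Given $L$, $D$, and a real matrix $A$, we wish to solve

$$Au=f. \tag{1.1}$$

The first hypothesis is a Gårding inequality, whose constants have been absorbed into $L$ and $D$:

$$v^tAv\ge v^tLv-\|v\|^2\quad\text{for all }v. \tag{1.2}$$

The second is that, for some $C_0>0$,

$$A_{ij}\le C_0|L_{ij}|\quad\text{for all }i\ne j. \tag{1.3}$$

The skew part of $A$ need not be of lower order, or even uniformly bounded with respect to $\|\cdot\|_1$. The stability of (1.1) is measured by a number $\kappa\ge1$ such that

$$\|v\|\le\kappa\|D^{-1}Av\|\quad\text{for all }v. \tag{1.4}$$

Let $m\ge n$ bound the number of nonzero entries of $A$ and $L$. Let $\Theta\ge\max(m,2)$ be such that all entries of $A$, $L$, and $D$ have modulus at most $\Theta\min_i\mu_i$, and put $\ell=\lceil\log_2\Theta\rceil$. We define

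$$r=1+\#\{\text{eigenvalues of }D^{-1}L\text{ not exceeding }\Lambda\},\qquad \Lambda=C\ell^3. \tag{1.5}$$

Unless stated otherwise, $C$ denotes a constant depending at most on $C_0$. The notation $\widetilde O$ suppresses such a constant and a fixed power of the logarithms of $\Theta$, $\kappa$, and the reciprocals of the tolerances.

Our main result, Theorem 4.1, is that under (1.2)–(1.4) a randomized algorithm solves (1.1) to any prescribed tolerance in

$$\widetilde O(m+r\kappa^p)\ \text{ operations},\qquad p=5+\frac{14}{\ln\bigl(1+1/(4C_0)\bigr)}. \tag{1.6}$$

If the off-diagonal entries of $A$ are nonpositive, every $C_0>0$ is admissible, and $p$ may be fixed arbitrarily close to $5$.

Solvers of nearly linear cost are known for diagonally dominant systems [18, 6] and for nonsingular M-matrices [1]. For indefinite problems of the present generality, the bounds known to us contain one of the products $m\kappa$ and $mr$. When $A$ is bounded in $\|\cdot\|_1$, the normal equation method of [4] costs $\widetilde O(m\kappa)$. For general matrices accessed only through products, a factor of the order of the condition number cannot be avoided [9]. On the other hand, assembling a coarse matrix from operator-dependent basis functions takes one fine-grid solve for each function.

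Multiscale methods [12, 15, 5] and spectral Schwarz methods [3] reduce this work by localization, at a cost governed by decay rates or by local eigenvalue problems. For moderate contrast on regular meshes, localization gives a better dependence on $\kappa$ than (1.6). We use no decay of basis functions. Instead, we recover the coarse matrix by extrapolation from a few definite problems, each of which is compressed to a size independent of the fine grid.

The closest earlier result on such compression is that of Li and Schild [11]. They approximate a Schur complement of a symmetric graph Laplacian in almost linear time, independent of the accuracy. We take from them the idea of making random changes which leave the inverse unbiased, while sparing the most influential edges. Their construction uses random spanning trees and requires symmetry. Section 3 provides a counterpart for nonsymmetric M-matrices.

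The bound (1.6) improves on $m\kappa$ only when $m$ is large compared with $r\kappa^{p-1}$. This is the regime in which the mesh is dictated by the coefficients or the geometry, rather than by a wavelength. All operation counts refer to exact real arithmetic. The exponents are large, and we have not implemented the scheme.

We shall use two published algorithms.

**(S1)** ([1, Theorem 2], with the solver of [6, Corollary 1.2].) A system with a nonsingular M-matrix having $m'$ nonzero entries and condition number at most $\chi$ can be solved to relative residual $\varepsilon$ in $m'\log^{O(1)}(m'\chi/\varepsilon)$ operations.

**(S2)** ([7, §3].) Let $\mathcal L$ have order $N$, $m'$ nonzero entries, nonpositive off-diagonal entries, and zero row and column sums. In $\widetilde O(m'+N\varepsilon^{-2})$ operations one can compute a matrix $\mathcal L'$ of the same type, with $\widetilde O(N\varepsilon^{-2})$ nonzero entries, such that

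$$|x^t(\mathcal L-\mathcal L')y|\le\varepsilon(x^t\mathcal Lx)^{1/2}(y^t\mathcal Ly)^{1/2}\quad\text{for all }x,y.$$

Both are randomized, and their failure probabilities enter the cost only through logarithms. Recall that a matrix with nonpositive off-diagonal entries and positive definite symmetric part is a nonsingular M-matrix, and so has a nonnegative inverse.

We describe our algorithms as though the solves in (S1), and the inner iterations built on them, were exact. Every tolerance we need is at least $\exp(-\widetilde O(1))$, and our linear iterations amplify perturbations by at most $\exp(\widetilde O(1))$. This convention therefore affects only logarithmic factors. The probability that any solve misses its tolerance is made negligible, and in the probabilistic estimates such a solve is replaced by an exact one.

In §2 we construct the coarse unknowns. The compression technique is developed in §3. The iterative scheme and the proof of (1.6) are given in §4, and applications follow in §5. Two lemmas on random signs are proved in the Appendix.

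## 2. A COARSE SPACE BASED ON AGGREGATION

The coarse unknowns will be averages over the parts of several partitions of the index set. Given $s$ partitions, let $\Pi_j$ be the $(\cdot,\cdot)$-orthogonal projector onto the vectors which are constant on each part of the $j$th partition. Let $k$ be the total number of parts. Define the $n\times k$ matrix $Z$ to have one column $s^{-1/2}D1_P/\|1_P\|$ for each part $P$. Then $Z$ is nonnegative, has $sn$ nonzero entries and no zero row, and

$$|Z^tv|^2=\frac1s\sum_{j=1}^s\|\Pi_jv\|^2\le\|v\|^2. \tag{2.1}$$

**Theorem 2.1.** *Let $0<\theta\le1$. There is a constant $C$, depending only on $\theta$, for which the following holds with $r$ given by* (1.5). *In $\widetilde O(m)$ operations one can construct $s\le C\ell$ partitions such that, with probability at least $0.97$, we have $k\le C\ell^2r$ and*

$$\|v\|^2\le\theta\,v^tLv+C\ell\,|Z^tv|^2\quad\textit{for all }v. \tag{2.2}$$

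We first construct one partition which is good on average. The digit test in the proof is a standard device for finding the large entries of a vector (cf. [8]).

**Lemma 2.1.** *Let $0<\delta<1/2$ and $a=\lceil\ln(1/\delta)\rceil$, and suppose that $\Lambda\ge768a\ell/\delta$. In $\widetilde O(am)$ operations one can draw a partition whose expected number of parts is at most $1+256ar$ and whose projector satisfies*

$$\mathbb E\|v-\Pi v\|^2\le\delta\|v\|_1^2\quad\textit{for every }v.$$

*Proof.* Let $H=(I+\Lambda^{-1}D^{-1}L)^{-3\ell}$. This matrix is nonnegative, has row sums at most one, and is selfadjoint in $(\cdot,\cdot)$. By (S1), it can be applied in $\widetilde O(m)$ operations. We claim that

$$\sum_y\max_xH_{xy}\le2r. \tag{2.3}$$

Write $H=H'+H''$, where $H'$ is the spectral part belonging to the eigenvalues counted in (1.5). Then $|H''_{xy}|\le2^{-3\ell}(\mu_y/\mu_x)^{1/2}\le1/n$. Hence each row of $H'$ has absolute sum at most $2$. Among these rows choose a basis of the row space which spans the largest volume. It has $r-1$ members, and by Cramer's rule every row is a combination of them with coefficients of modulus at most one. This proves (2.3).

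Write the indices with $\ell$ binary digits, and put $H(x,S)=\sum_{y\in S}H_{xy}$. A *trial of level $j$* draws a set $S$ which contains each index independently with probability $2^{-j}/(16\ell)$. An index $x$ *accepts* a binary string $y$ if

- $H(x,S)\ge\frac34\,2^{-j}$, and
- for each digit, the members of $S$ which differ from $y$ in that digit have total $H(x,\cdot)$-weight at most $2^{-j}/(4\ell)$.

All acceptances in a trial are found from $2\ell$ applications of $H$. Even if these weights are computed with errors up to $2^{-j}/(16\ell)$, each $x$ accepts at most one string, and the following statements hold.

(i) If $x$ accepts $y$, then $y\in S$ and $H_{xy}\ge2^{-j}/4$.

(ii) If $y\in S$, $H_{xy}\ge2^{-j}$, and $H(x,S\setminus\{y\})\le2^{-j}/(8\ell)$, then $x$ accepts $y$.

For (i), note that $H(x,S)\ge\frac{11}{16}2^{-j}$, while the members of $S$ other than $y$ contribute at most $\frac5{16}2^{-j}$.

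Perform $256a\ell$ independent trials at each level $0\le j\le\ell+2$. Label each $x$ by the first string it accepts. The parts are the sets with a common label, together with the set of unlabeled indices. Summing (i) over the trials shows that $x$ receives the label $y$ with probability at most $128aH_{xy}$. In the same way, $y$ is used as a label with probability at most $128a\max_xH_{xy}$. The bound on the number of parts now follows from (2.3).

Let $h_x=\sum_yH_{xy}$, and suppose that $h_x\ge1/2$. If $2^{-j}\le H_{xy}<2^{1-j}$, then (ii) and Markov's inequality show that $x$ accepts $y$ in a trial of level $j$ with probability at least $H_{xy}/(64\ell)$. The entries below $2^{-\ell-2}$ in row $x$ have sum at most $1/4$. Thus the success probabilities of all the trials add up to at least $a$, and $x$ remains unlabeled with probability at most $e^{-a}\le\delta$.

Compare $\Pi v$ with the vector which equals $v_y$ on the part labeled $y$ and vanishes on the unlabeled part. We obtain

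$$\begin{aligned}
\mathbb E\|v-\Pi v\|^2&\le128a\sum_{x,y}\mu_xH_{xy}(v_x-v_y)^2+2\sum_x\mu_x(1-h_x)v_x^2+\delta\|v\|^2\\
&\le256a\,((I-H)v,v)+\delta\|v\|^2.
\end{aligned}$$

Since $((I-H)v,v)\le3\ell\Lambda^{-1}v^tLv$, the lemma follows. ∎

*Proof of Theorem 2.1.* Put $\theta_0=\theta/2$ and $\delta=\theta_0^2/(64s)$, where $s=\ell+O(1)$ is fixed below. Draw $s$ independent partitions from Lemma 2.1. Since $a\le C\ell$, a threshold $\Lambda=C\ell^3$ is admissible. Markov's inequality gives $k\le C\ell^2r$ with probability at least $0.99$.

In the inner product of $\|\cdot\|_1$, the form $\|v-\Pi_jv\|^2$ is represented by a nonnegative selfadjoint operator with expectation at most $\delta I$. Let $E_j$ be its spectral projector for the eigenvalues above $4\delta$. Then $\mathbb EE_j\le I/4$. By independence, the expected squared Hilbert–Schmidt norm of $E_s\cdots E_1$ is at most $n4^{-s}$. We may therefore choose $s$ so that this product has norm at most $\theta_0/4$ with probability at least $0.99$.

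On this event, given $v$, set $v_0=v$, $v_j=E_jv_{j-1}$, and $w_j=v_{j-1}-v_j$. Then

$$\sum_j\|w_j\|_1^2\le\|v\|_1^2,\qquad \|w_j-\Pi_jw_j\|^2\le4\delta\|w_j\|_1^2.$$

Consequently,

$$\begin{aligned}
\|v\|^2&=(v,v_s)+\sum_j(v,w_j-\Pi_jw_j)+\sum_j(\Pi_jv,w_j)\\
&\le\bigl(\theta_0/4+2\sqrt{\delta s}\bigr)\|v\|_1^2+\sqrt s\,|Z^tv|\,\|v\|_1\\
&\le\theta_0\|v\|_1^2+\frac{s}{2\theta_0}|Z^tv|^2.
\end{aligned}$$

Absorbing $\theta_0\|v\|^2$ into the left-hand side gives (2.2). ∎

## 3. A COMPRESSION TECHNIQUE FOR M-MATRICES

Computing $Z^tB^{-1}Z$ column by column takes $k$ solves with $B$. In this section we approximate the whole matrix using only $\widetilde O(1)$ solves of that size.

**Theorem 3.1.** *Let $Z$ be as in §2. Let $B$ have $O(m)$ nonzero entries, each of modulus at most $C\Theta\min_i\mu_i$. Assume that its off-diagonal entries are nonpositive and that $v^tBv\ge\|v\|^2$ for all $v$. Let $0<\varepsilon,\zeta<1/2$. With probability at least $1-\zeta$, one can compute in $\widetilde O(m+k(\zeta\varepsilon)^{-4})$ operations a representation of a matrix $\widetilde F$ such that*

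$$|\widetilde F-Z^tB^{-1}Z|\le\varepsilon,$$

*and such that $\widetilde F$ and $\widetilde F^t$ can be applied in $\widetilde O(k(\zeta\varepsilon)^{-4})$ operations.*

We shall often use the following observation. If $M$ has positive definite symmetric part, and $|P^tv|^2\le a^2v^tMv$ and $|Q^tv|^2\le b^2v^tMv$ for all $v$, then

$$|P^tM^{-1}Q|\le ab. \tag{3.1}$$

Indeed, $v=M^{-1}Q\xi$ satisfies $v^tMv=\xi^tQ^tv$, so that $v^tMv\le b^2|\xi|^2$.

By a *network* we mean a directed graph with positive edge weights, in which loops and parallel edges are allowed. It has sources numbered $0,\dots,k$, which no edge enters, and sinks numbered $0,\dots,k$, which no edge leaves. At every other vertex $i$, called interior, the entering and leaving weights have the same sum $d_i$, the degree of $i$. The interior vertices from which no sink can be reached form a set with no leaving edges, and hence no entering edges. They are deleted whenever they occur.

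Our networks will come with numbers $x_1,\dots,x_k\ge1/2$ such that

$$\text{the total weight at source }a\text{, and at sink }a\text{, is at most }8x_a^2\qquad(1\le a\le k). \tag{3.2}$$

Consider the random walk which follows edges with probabilities proportional to their weights. Let $u_b(i)$ be the probability that the walk from $i$ ends at sink $b$. The *transfer matrix* of the network is

$$F_{ab}=\frac1{x_ax_b}\sum_iw(a,i)\,u_b(i),\qquad1\le a,b\le k,$$

where $w(i,j)$ is the total weight from $i$ to $j$.

On the interior vertices, let $M=\operatorname{diag}(d_i)-(w(i,j))$, $X_{ia}=w(a,i)/x_a$, and $Y_{ib}=w(i,b)/x_b$. Then $F=F^0+X^tM^{-1}Y$, where $F^0$ accounts for edges leading directly from sources to sinks. If $v$ is extended by zero to the sources and sinks, then

$$v^tMv=\frac12\sum_{i,j}w(i,j)(v_i-v_j)^2. \tag{3.3}$$

By (3.2) and the Schwarz inequality,

$$|X^tv|^2\le16\,v^tMv,\qquad|Y^tv|^2\le16\,v^tMv. \tag{3.4}$$

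**Lemma 3.1.** *Two networks with the same vertices and the same numbers $x_a$ satisfy*

$$|F-F'|\le8\sum_{i,j}|w(i,j)-w'(i,j)|.$$

*Proof.* Let $g_a(i)$ be the probability that the backward walk from $i$ in the first network ends at source $a$. Set $g_a=0$ at the sinks and $u_b=u_b'=0$ at the sources. Since $u_b'$ has the mean value property for $w'$ at interior vertices,

$$\sum_{i,j}w'(i,j)\,g_a(i)\bigl(u_b'(j)-u_b'(i)\bigr)=x_ax_bF'_{ab}.$$

Now replace $w'$ by $w$ in this sum. By the backward mean value property of $g_a$, the coefficient of each interior value of $u_b'$ vanishes. We may thus replace $u'_b$ by $u_b$, and the sum equals $x_ax_bF_{ab}$. Subtract the two identities and sum the absolute values over $a$ and $b$, using $\sum_ag_a\le1$, $\sum_bu_b'\le1$, and $x_a\ge1/2$. ∎

We shall perturb many weights at once, using random signs. For $\sigma\in\{-1,1\}^N$ put $\Sigma=\operatorname{diag}(\sigma)$. Given a real $N\times N$ matrix $K$ with $|K|\le2$, and $0<\eta\le1/16$, define

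$$\pi(\sigma)=2^{-N}\det(I-\eta K\Sigma). \tag{3.5}$$

The determinant is positive and is affine in each sign, so $\pi$ is a probability distribution. The next two lemmas are proved in the Appendix.

**Lemma 3.2.** *For $0<\beta<1/2$, the distribution $\pi$ can be sampled to within total variation distance $\beta$ using $O(\log(N/\beta))$ products with $K$ and $O(N\log(N/\beta))$ further operations. The products need only be accurate to a fixed power of $\beta/N$.*

**Lemma 3.3.** *There are absolute constants $c_0\in(0,1/16]$ and $C$ with the following property. Let $q$ be an integer with $2^q\ge N+2k$, and let $\eta=c_0q^{-1/2}$. Let $U$ and $V$ be $N\times k$ matrices of norm at most $6$, all of whose rows have squared length at most $\tau$. Then, for $\sigma$ distributed according to $\pi$,*

$$\mathbb E\,\bigl|\eta V^t\Sigma(I-\eta K\Sigma)^{-1}U\bigr|\le C\sqrt\tau.$$

*Remark 3.1.* The determinant in (3.5) is essential. With independent signs, the second-order term can have a mean of size $\eta^2$, however small $\tau$ is. Related determinantal distributions describe random Eulerian tours, for which fast samplers are given in [2, 19]. The gradual procedure below is in the spirit of stochastic localization [10].

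*Proof of Theorem 3.1.* Put $\varepsilon_0=\zeta\varepsilon/70$. We proceed in five steps.

*Step 1: the initial network.* The matrix $F=Z^tB^{-1}Z$ is nonnegative, and $|F|\le1$ by (2.1) and (3.1). Summing $\widetilde O(1)$ terms of the Neumann series for $(I-(F+F^t)/4)^{-1}1$ gives a vector $x$ with

$$x\ge1/2,\qquad|x|\le3\sqrt k,\qquad(F+F^t)x\le4x.$$

Inequalities between vectors are meant entrywise. Using (S1) with right-hand side $\frac32Zx$, find $\phi$ and $\psi$ such that

$$Zx\le B\phi\le2Zx,\qquad Zx\le B^t\psi\le2Zx.$$

Both vectors are positive. Take $1,\dots,n$ as interior vertices, and introduce edges with the following weights:

- $-\psi_iB_{ij}\phi_j$ from $i$ to $j\ne i$;
- $\phi_jZ_{ja}x_a$ from source $a\ge1$ to $j$, and $\phi_j(B^t\psi-Zx)_j$ from source $0$ to $j$;
- $\psi_iZ_{ib}x_b$ from $i$ to sink $b\ge1$, and $\psi_i(B\phi-Zx)_i$ from $i$ to sink $0$.

The entering and leaving weights at $i$ both sum to $\psi_iB_{ii}\phi_i$. This is at most $Ck\Theta$, since $\|\phi\|,\|\psi\|\le2|x|$. The weight at source $a$ is $x_a(Z^t\phi)_a\le2x_a(Fx)_a\le8x_a^2$, and the sinks are treated likewise. Thus (3.2) holds. Finally, $M=\operatorname{diag}(\psi)B\operatorname{diag}(\phi)$, $X=\operatorname{diag}(\phi)Z$, and $Y=\operatorname{diag}(\psi)Z$, so the transfer matrix is $F$.

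Let $m_1=\widetilde O(m)$ be the number of edges, and put $\delta=\varepsilon_0/(24m_1)$. Round all weights down to multiples of $\delta$, and restore the balance with edges from source $0$ and to sink $0$. By Lemma 3.1, this changes $F$ by at most $\varepsilon_0$.

Call a number *dyadic* if it has the form $2^i\delta$ with an integer $i\ge0$. Add loops to make every degree dyadic, and split each edge into parallel edges of dyadic weight according to its binary expansion. Neither operation changes $F$. The degrees are now at most $2^J\delta$, where $1\le J=\widetilde O(1)$, and there are $m_2=\widetilde O(m)$ edges. Initially all interior vertices are called *free*.

*Step 2: switches.* If an interior vertex has only one entering edge, or only one leaving edge, we can eliminate the vertex by contracting that edge. This preserves $F$, the other weights, and the other degrees.

Now let a free vertex have dyadic degree $2w$, with at least two entering and two leaving edges, all of dyadic weight. Taking the entering edges in decreasing order divides them into two groups of weight $w$. The same is true of the leaving edges. Replace the vertex by vertices $i_1,i_2$, which receive the two entering groups, and $o_1,o_2$, which emit the two leaving groups. Join $i_a$ to $o_b$ with weight $w(1+t)/2$ if $a=b$, and $w(1-t)/2$ otherwise.

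We call this a *switch* with parameter $t\in[-1,1]$. For $t=0$ the transfer matrix is unchanged. For $t=\pm1$ only two of the four edges remain, and contracting them leaves two vertices of degree $w$.

Suppose that $N$ switches, with parameters $|t_e|<1$, have been designated *active*. Let $P$ and $Q$ have one column for each active switch, namely

$$\bigl(w(1-t_e^2)/2\bigr)^{1/2}(1_{i_1}-1_{i_2})\quad\text{and}\quad\bigl(w(1-t_e^2)/2\bigr)^{1/2}(1_{o_1}-1_{o_2}),$$

respectively. Apply the inequality $(1+t)y^2+(1-t)z^2\ge\frac12(1-t^2)(y-z)^2$ to the edges of the switches in (3.3). It shows that $|P^tv|^2$ and $|Q^tv|^2$ are at most $2v^tMv$. By (3.1) and (3.4), the matrices

$$K=Q^tM^{-1}P,\qquad U=Q^tM^{-1}Y,\qquad V=P^tM^{-t}X$$

satisfy

$$|K|\le2,\qquad|U|^2\le32,\qquad|V|^2\le32. \tag{3.6}$$

The update

$$t_e'=t_e+\eta\sigma_e(1-t_e^2) \tag{3.7}$$

of the active switches replaces $M$ by $M'=M-\eta P\Sigma Q^t$. Hence

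$$F'-F=\eta V^t\Sigma(I-\eta K\Sigma)^{-1}U,\qquad\frac{\det M'}{\det M}=\det(I-\eta K\Sigma). \tag{3.8}$$

Fix $\eta$ as in Lemma 3.3, with $q=\lceil\log_2(m_2+2k)\rceil$. The parameters $R$ and $\tau$ in the following algorithm are chosen in Step 3.

**Algorithm 3.1.** For $j=J,J-1,\dots,0$:

(1) Eliminate the free vertices of degree $2^j\delta$ which have only one entering edge or only one leaving edge.

(2) Replace each remaining free vertex of that degree by an active switch with $t=0$.

(3) Repeat the following two operations $R$ times.

- Estimate the squared row lengths of $U$ and $V$ to within a factor $3/2$. *Freeze* each active switch for which either estimate exceeds $\tau/2$. A frozen switch is no longer active, and its four vertices are no longer free.
- Draw $\sigma$ from (3.5) for the switches still active, and apply (3.7).

(4) Round the parameter of each active switch to a nearest point of $\{-1,1\}$. Contract its two remaining edges, leaving two free vertices.

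At the start of stage $j$, each free vertex has dyadic degree at most $2^j\delta$, and its edges have dyadic weights. The number of edges outside switches never exceeds $m_2$, so $N\le m_2$. At stage $0$, every free vertex is eliminated in (1). Thus the only interior vertices left at the end belong to frozen switches.

The estimates in (3) are obtained from the Johnson–Lindenstrauss lemma by applying $U$ and $V$ to $\widetilde O(1)$ random vectors, as in [17]. The signs are obtained from Lemma 3.2. We analyze the process in which a failed estimate is replaced by the exact value and the signs have exactly the distribution (3.5). The actual process can be coupled to agree with it except with probability $\zeta/4$.

*Step 3: the error.* We first show that the rounding in (4) is harmless. Fix a stage, and let $\Delta(t)=\det M$ as a function of the parameters of its switches. This function is affine in each $t_e$, positive on the open cube, and nonnegative on its closure. If $\Delta_e$ denotes its value with $t_e$ replaced by zero, it follows that $\Delta\le2\Delta_e$.

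Let $\varphi_e=(1-t_e^2)^{1/2}$ while $e$ is active, and $\varphi_e=0$ after it is frozen. Under (3.7),

$$\varphi_e'=\varphi_e\bigl((1-\eta\sigma_et_e)^2-\eta^2\bigr)^{1/2}\le\varphi_e\bigl(1-\eta\sigma_et_e-\eta^2/4\bigr).$$

Let $\mathbb E_0$ refer to the same process with independent uniform signs. Since $\Delta_e$ does not depend on $t_e$ and is affine in each other parameter, every repetition in (3) reduces $\mathbb E_0[\Delta_e\varphi_e]$ by at least the factor $1-\eta^2/4$. By (3.5) and (3.8), the likelihood ratio of the two processes telescopes to $\Delta(t)/\Delta(0)$. After $R$ repetitions, therefore,

$$\mathbb E\varphi_e=\frac{\mathbb E_0[\Delta\varphi_e]}{\Delta(0)}\le2(1-\eta^2/4)^R.$$

Rounding switch $e$ changes the weights by at most $2^J\delta\varphi_e$ in total. By Lemma 3.1, some $R=\widetilde O(1)$ makes the expected change of $F$ in (4) at most $\varepsilon_0/J$.

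When the signs are drawn, the active rows of $U$ and $V$ have squared length at most $\tau$. By (3.6), (3.8), and Lemma 3.3, each repetition changes $F$ by at most $C\sqrt\tau$ in expected norm. Choose $\tau=(\varepsilon_0/(CRJ))^2$. Including Step 1, the expected norm of the total error is then at most $3\varepsilon_0$.

*Step 4: the cost.* By (3.6), the squared lengths of all rows of $U$ and $V$ add up to at most $64k$. A switch is frozen only if one of its rows has squared length above $\tau/3$. Thus at most $192k/\tau$ switches are frozen in each repetition, and the final network has $\widetilde O(k\varepsilon_0^{-2})$ interior vertices.

Every intermediate network has $\widetilde O(m)$ edges. By (3.7), its weights are at least $\frac12\delta(1-2\eta)^R$. Each interior vertex is connected to a sink, so (3.3) shows that the logarithm of the condition number of $M$ is $\widetilde O(1)$. A product with $K$, $U$, or $V$ thus costs $\widetilde O(m)$ by (S1), and only $\widetilde O(1)$ such products are needed. The contractions are performed by merging edge lists. Hence Algorithm 3.1 costs $\widetilde O(m)$ operations.

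*Step 5: removal of edges.* Insert one interior vertex immediately after each source $a\ge1$, and one immediately before each sink $b\ge1$. The transfer matrix is unchanged. Now $F^0=0$, and $X$ and $Y$ have at most one nonzero entry in each column.

Identify all sources and sinks with a single vertex. Then $M$ is a principal submatrix of a matrix to which (S2) applies. We obtain an M-matrix $\widetilde M$ with $\widetilde O(k\varepsilon_0^{-4})$ nonzero entries such that

$$|y^t(M-\widetilde M)z|\le\varepsilon_0(y^tMy)^{1/2}(z^tMz)^{1/2}\quad\text{for all }y,z.$$

Set $\widetilde F=X^t\widetilde M^{-1}Y$. It differs from the transfer matrix by $X^tM^{-1}(M-\widetilde M)\widetilde M^{-1}Y$. By (3.4) and the argument for (3.1), this has norm at most $16\varepsilon_0/(1-\varepsilon_0)\le32\varepsilon_0$.

The expected total error is therefore at most $35\varepsilon_0=\zeta\varepsilon/2$. Markov's inequality gives the stated accuracy, with probability $\zeta/4$ left for failures of (S1) and (S2). The cost of applying $\widetilde F$ and $\widetilde F^t$ follows from (S1). ∎

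## 4. AN ITERATIVE METHOD FOR THE REDUCED EQUATION

We now return to (1.1), assuming (1.2) and (1.3). Put

$$S=C_0L+2D,\qquad\alpha=1/(2C_0).$$

For $t\ge1$, the matrix $A+tS$ has nonpositive off-diagonal entries, and $v^t(A+tS)v\ge\|v\|^2$.

Apply Theorem 2.1 with $\theta=(2+2/C_0)^{-1}$. This choice fixes the constant in (1.5). We assume from now on that the construction has succeeded. By (1.2) and (2.2), there is a known number $\omega$, with $1\le\omega\le C\ell$, such that $A_+=A+\omega ZZ^t$ satisfies

$$v^tA_+v\ge\tfrac12v^tLv+C_0^{-1}\|v\|^2=\alpha\,v^tSv. \tag{4.1}$$

Systems with $A_+$ can be solved in $\widetilde O(m)$ operations. To see this, write $A_+=(A+\omega S)-N$, where $N=\omega(S-ZZ^t)$ lies between $\omega S/2$ and $\omega S$. Successive errors in the corresponding splitting iteration satisfy $(A_++N)e'=Ne$. Testing with $e'$ and using (4.1) gives a contraction by $(1+\alpha/\omega)^{-1}$ in the norm defined by $N$. Each step requires one application of (S1).

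Define the $k\times k$ matrices

$$G=Z^tA_+^{-1}Z,\qquad T=I-\omega G.$$

With $y=Z^tu$, equation (1.1) is equivalent to

$$Ty=Z^tA_+^{-1}f,\qquad u=A_+^{-1}(f+\omega Zy). \tag{4.2}$$

By (3.1), $|G|\le C_0$. If $A$ is invertible, direct multiplication shows that

$$T^{-1}=I+\omega Z^tA^{-1}Z. \tag{4.3}$$

*Remark 4.1.* This is a reduction in the sense of [4, §3], with the operator-dependent coarse space $\mathcal S_H=\operatorname{range}(A_+^{-t}Z)$ (cf. [12, 5]). For $\chi=A_+^{-t}Zy$ we have $\chi^tAv=y^tTZ^tv$. Hence, when $A$ is invertible, the vectors with vanishing coarse residual are exactly those in $\ker Z^t$. By (4.1), this kernel is complementary to $\mathcal S_H$, and $A$ is coercive on it. This is inequality (3.7) of [4], obtained with no condition involving $\kappa$.

For $A=L-D$, any such coarse space has dimension at least the number of eigenvalues of $D^{-1}L$ below one. Our dimension is thus minimal up to the logarithmic factors in Theorem 2.1 and in the threshold $\Lambda$.

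A product with $T$ costs a fine-grid solve. We need an approximation of $T$ which can be applied without visiting the fine grid. Theorem 3.1 applies only to the shifted matrices $A+tS$, so we extrapolate to $t=0$.

**Lemma 4.1.** *Let $1\le t_0\le2$, let $q\ge1$ be an integer, and put $t_j=t_0+j/q$. There are explicit numbers $c_1,\dots,c_q$, with $\sum_j|c_j|\le33^q$, such that*

$$\Bigl|X^{-1}-\sum_{j=1}^qc_j(X+t_jI)^{-1}\Bigr|\le\alpha^{-1}(1+\alpha/2)^{-q}$$

*for every real matrix $X$ satisfying $v^tXv\ge\alpha|v|^2$ for all $v$.*

*Proof.* We use a product of Cayley transforms, as in alternating direction iteration. Let

$$R(z)=\prod_{j=1}^q\frac{t_j}{t_j+2\alpha}\cdot\frac{t_j+2\alpha-z}{t_j+z}.$$

Since $R(0)=1$, we may define $c_j$ by the partial fraction expansion $(1-R(z))/z=\sum_jc_j/(z+t_j)$. The error in the lemma is then $X^{-1}R(X)$. For $t>0$,

$$|(t+2\alpha)v-Xv|^2-|tv+Xv|^2=4(t+\alpha)(\alpha|v|^2-v^tXv)\le0.$$

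Therefore $|R(X)|\le\prod_jt_j/(t_j+2\alpha)\le(1+\alpha/2)^{-q}$, while $|X^{-1}|\le1/\alpha$. Taking residues gives

$$|c_j|=\frac1{t_j}\prod_{i=1}^q\frac{t_i(t_i+t_j+2\alpha)}{t_i+2\alpha}\prod_{i\ne j}\frac1{|t_i-t_j|}\le\frac{6^qq^{q-1}}{(j-1)!\,(q-j)!}.$$

The sum of these bounds is at most $(12e)^q\le33^q$. ∎

**Lemma 4.2.** *Let $0<\delta\le1/\omega$, and let $p$ be given by* (1.6). *With probability at least $0.99$, one can compute in $\widetilde O(m+r\delta^{1-p})$ operations a representation of a matrix $\widetilde G$ with $|G-\widetilde G|\le\delta$. Products with $\widetilde G$ and $\widetilde G^t$ cost $\widetilde O(r\delta^{1-p})$ operations.*

*Proof.* Let $q$ be the least positive integer with $C_0(1+\alpha/2)^{-q}\le\delta/2$. Apply Lemma 4.1 with $t_0=1$ and $X=S^{-1/2}A_+S^{-1/2}$. Since $|S^{-1/2}Z|^2\le1/2$,

$$\Bigl|G-\sum_jc_jG_j\Bigr|\le\delta/2,\qquad G_j=Z^t(A_++t_jS)^{-1}Z.$$

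Let $F_j=Z^t(A+t_jS)^{-1}Z$. Then

$$G_j=\omega^{-1}\bigl(I-(I+\omega F_j)^{-1}\bigr). \tag{4.4}$$

The matrix $F_j$ has nonnegative symmetric part and norm at most one. In particular, $|(I+\omega F_j)^{-1}|\le1$.

Approximate each $F_j$ by Theorem 3.1, with $\varepsilon=33^{-q}\delta/4$ and $\zeta=1/(100q)$. Define $\widetilde G_j$ by (4.4) with $\widetilde F_j$ in place of $F_j$. Since $\omega\varepsilon\le1/2$, the resolvent identity gives $|G_j-\widetilde G_j|\le2\varepsilon$. Thus $\widetilde G=\sum_jc_j\widetilde G_j$ has the required accuracy.

The matrix $I+\omega\widetilde F_j$ has condition number $O(\ell)$. Its inverse can be applied by $\widetilde O(1)$ Richardson steps for the normal equations. Finally, $4\ln33<14$, so the choice of $q$ gives $\varepsilon^{-4}\le C\delta^{1-p}$. ∎

**Algorithm 4.1.**

(1) Construct $Z$ by Theorem 2.1.

(2) Construct $\widetilde G$ by Lemma 4.2 with $\delta=1/(8\omega^2\kappa)$, and set $\widetilde T=I-\omega\widetilde G$.

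(3) Set $y_0=0$. For $i\ge0$ define

$$u_i=A_+^{-1}(f+\omega Zy_i),\qquad y_{i+1}=y_i+\widetilde T^{-1}(Z^tu_i-y_i),$$

where $\widetilde T^{-1}$ is applied by Chebyshev iteration for the normal equations.

**Theorem 4.1.** *Assume* (1.2)–(1.4), *and let $r$ and $p$ be given by* (1.5) *and* (1.6). *With probability at least $0.9$, the iterates of Algorithm 4.1 satisfy*

$$\|u-u_i\|\le C_0\,\omega\,3^{-i}\|u\|,$$

*and the first two steps, as well as each iteration, cost $\widetilde O(m+r\kappa^p)$ operations. In particular, for any $0<\varepsilon<1/2$, relative error $\varepsilon$ is reached in $\widetilde O(m+r\kappa^p)$ operations.*

*Proof.* By (4.3), (2.1), and (1.4), $|T^{-1}|\le1+\omega\kappa\le2\omega\kappa$. Since $|T-\widetilde T|\le1/(8\omega\kappa)$, we have

$$|\widetilde T^{-1}|\le\tfrac83\,\omega\kappa,\qquad|I-\widetilde T^{-1}T|\le\tfrac13.$$

By (4.2), $Z^tu_i-y_i=T(y-y_i)$. Hence $|y-y_i|\le3^{-i}|y|\le3^{-i}\|u\|$. The error estimate follows from $u-u_i=\omega A_+^{-1}Z(y-y_i)$ and (4.1).

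The costs of steps (1) and (2) are given by Theorem 2.1 and Lemma 4.2. Each iteration requires one solve with $A_+$, costing $\widetilde O(m)$, and one solve with $\widetilde T$. The condition number of $\widetilde T$ is $O(\ell^2\kappa)$. The Chebyshev iteration therefore takes $\widetilde O(\kappa)$ products with $\widetilde T$ and $\widetilde T^t$, each costing $\widetilde O(r\kappa^{p-1})$. ∎

Near a resonance, $\kappa$ may be large because of only a few modes. These can be treated separately.

**Theorem 4.2.** *Assume* (1.2) *and* (1.3). *Suppose that $A$ is invertible and that at most $\nu$ singular values of $D^{1/2}A^{-1}D^{1/2}$ exceed $\kappa\ge1$. With probability at least $0.9$, equation* (1.1) *can be solved to any prescribed tolerance in*

$$\widetilde O\bigl((1+\nu)m+r^2\kappa^{p-1}+r^3\bigr)$$

*operations. Here $\widetilde O$ also suppresses powers of the logarithm of a bound for the largest singular value.*

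*Proof.* Construct $\widetilde T$ as above, form it explicitly by $k$ products, and compute its singular value decomposition. By (4.3), at most $\nu$ singular values of $T$ are below $1/(2\omega\kappa)$. Hence at most $\nu$ singular values of $\widetilde T$ are below $3/(8\omega\kappa)$.

Write $T$ in the singular bases of $\widetilde T$. Its diagonal block for the other singular values is preconditioned by the corresponding block of $\widetilde T$, with contraction factor $1/3$. A solve with this block thus costs $\widetilde O(m+k^2)$. The Schur complement has order at most $\min(\nu,k)$ and is formed by that many solves. Its inverse is a block of $T^{-1}$, so the accuracy required of these solves enters only through logarithms. Block elimination now solves (4.2). ∎

## 5. APPLICATIONS

We first consider the boundary value problems of [4, §4], allowing also a nonsymmetric principal part. Let $\Omega\subset\mathbb R^d$ be a polyhedral Lipschitz domain with $\partial\Omega=\Gamma_D\cup\Gamma_N$. For functions vanishing on $\Gamma_D$, let

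$$\mathcal A(u,v)=\int_\Omega\bigl(a\nabla u\cdot\nabla v+(b\cdot\nabla u)v+cuv\bigr)\,dx+\int_{\Gamma_N}\Bigl(\beta u+\sigma\frac{\partial u}{\partial t}\Bigr)v\,ds.$$

The tangential term is present only when $d=2$. In that case $\sigma$ is Lipschitz on each side of $\Gamma_N$, and each side on which it is not identically zero has its endpoints in $\overline{\Gamma}_D$.

Let $A$ be the stiffness matrix for Lagrange elements of fixed degree on a conforming, shape regular simplicial mesh compatible with the boundary conditions. The mesh need not be quasi-uniform. We assume that for each element $\tau$, of diameter $h_\tau$, we are given positive numbers $a_\tau$ and $\rho_\tau$ such that

$$\begin{gathered}
a\xi\cdot\xi\ge a_\tau|\xi|^2,\qquad|a|\le C_aa_\tau,\qquad|b|^2/a_\tau+|c|\le\rho_\tau\le C_aa_\tau h_\tau^{-2}\quad\text{on }\tau,\\
|\sigma|+h_\tau|\beta|\le C_aa_\tau\quad\text{on the faces of }\tau\text{ in }\Gamma_N.
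\end{gathered} \tag{5.1}$$

These conditions limit the anisotropy and require the mesh to resolve the lower-order terms. They impose no relation between the values of $a_\tau$ on different elements.

With $v_i=0$ at the Dirichlet nodes, define

$$v^tLv=c_1\sum_\tau a_\tau h_\tau^{d-2}\sum_{i,j\in\tau}(v_i-v_j)^2,$$

$$\mu_i=c_2\sum_{\tau\ni i}\rho_\tau|\tau|+c_2\sum_{e\ni i}\int_e\Bigl(|\beta|+\Bigl|\frac{\partial\sigma}{\partial t}\Bigr|\Bigr)ds,$$

where $e$ runs over the faces in $\Gamma_N$.

**Theorem 5.1.** *Assume* (5.1). *There are constants $c_1$, $c_2$, and $C_0$, depending only on $d$, the degree, the shape regularity, and $C_a$, for which* (1.2) *and* (1.3) *hold. Thus Theorems 4.1 and 4.2 apply whenever $A$ satisfies their stability hypotheses.*

*If, in addition, $a_\tau\ge1$ and $\rho_\tau\le\rho$ for all $\tau$, $\beta=0$, and $\sigma$ is constant on each side, then $r\le C(1+\rho\ell^3)^{d/2}$, where $C$ also depends on $\Omega$.*

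*Proof.* Integration by parts along $\Gamma_N$ and the arithmetic-geometric mean inequality give

$$\mathcal A(v,v)\ge\sum_\tau\int_\tau\bigl(\tfrac12a_\tau|\nabla v|^2-\rho_\tau v^2\bigr)dx-\int_{\Gamma_N}\Bigl(|\beta|+\tfrac12\Bigl|\frac{\partial\sigma}{\partial t}\Bigr|\Bigr)v^2\,ds.$$

By scaling, $\int_\tau|\nabla v|^2$ is equivalent to $h_\tau^{d-2}\sum_{i,j\in\tau}(v_i-v_j)^2$. On an element or a face, $v^2$ is bounded by a constant times the sum of its squared nodal values there. This proves (1.2) for small $c_1$ and large $c_2$.

By (5.1), each element, together with its boundary faces, contributes at most $Ca_\tau h_\tau^{d-2}$ to the modulus of any entry of $A$. This proves (1.3).

Under the additional assumptions, $v^tLv\ge C^{-1}\int_\Omega|\nabla v|^2$ and $\|v\|^2\le C\rho\int_\Omega v^2$. The bound on $r$ follows from the min-max principle and Weyl's bound for the Neumann eigenvalues of $\Omega$. ∎

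*Remark 5.1.* For upwind schemes the mesh need not resolve the convection. Suppose that $A=L+W-\operatorname{diag}(c_i)$, where $c_i\le\mu_i$ and $W$ has nonpositive off-diagonal entries and nonnegative row and column sums. This is the form of an upwind finite volume scheme with a divergence-free velocity. Then (1.2) holds, and (1.3) holds for every $C_0>0$. Apart from its effect on $\kappa$, the size of the velocity enters (1.6) only through $\log\Theta$.

Our last application locates the low eigenvalues of an arbitrary weighted graph without computing an eigenvector for each of them. Let $N(z)$ be the number of eigenvalues of $D^{-1}L$ below $z$, counted with multiplicity. By scaling $D$, we may take the range of interest to be $[0,1]$.

**Theorem 5.2.** *Let $L$ and $D$ be as in §1, let $r$ be given by* (1.5) *with a suitable absolute constant, and let $0<\varepsilon<1/2$. With probability at least $0.9$, one can compute in $\widetilde O(m+r^2\varepsilon^{-5}+r^3\varepsilon^{-1})$ operations integers $\widetilde N(z)$, for all multiples $z$ of $\varepsilon$ in $[0,1]$, such that*

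$$N(z-\varepsilon)\le\widetilde N(z)\le N(z+\varepsilon).$$

*Proof.* Fix $C_0$ so small that $p\le6$. The matrices $A_z=L-zD$, $0\le z\le1$, satisfy (1.2) and (1.3), and the same $Z$ and $\omega$ serve for all of them. Let $G_z$ be the corresponding matrix $G$, which is now symmetric.

Since $A_z$ has nonpositive off-diagonal entries, the proof of Lemma 4.2 remains valid with $S=2D$ and $t_0=1+z/2$. The matrices $A_z+t_jS=L+2(1+j/q)D$ then do not depend on $z$, so they need be compressed only once. Take $\delta=\varepsilon/(2\omega^2)$, and form the matrices $\widetilde F_j$ explicitly. This costs $\widetilde O(m+r^2\varepsilon^{-5})$. For each $z$, another $\widetilde O(r^3)$ operations give the number $\widetilde N(z)$ of eigenvalues above one of the symmetric part of $\omega\widetilde G_z$.

For $\gamma>0$, Sylvester's law of inertia shows that the number of eigenvalues of $\omega G_z$ above $\gamma$ equals the number of negative eigenvalues of

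$$A_z+\omega(1-1/\gamma)ZZ^t.$$

The integer $\widetilde N(z)$ lies between these counts for $\gamma=1+\omega\delta$ and $\gamma=1-\omega\delta$. For both values, $\omega|1-1/\gamma|\le\varepsilon$. Since $0\le ZZ^t\le D$ as quadratic forms, the theorem follows. ∎

## 6. APPENDIX

Here we prove Lemmas 3.2 and 3.3. We write $\rho(\sigma)=\det(I-\eta K\Sigma)$. The first proof realizes this determinant as a Jacobian, a device familiar from Nicolai's work [13].

*Proof of Lemma 3.2.* Let $h(s)$ be the distance from $s$ to the even integers, applied entrywise to vectors. Off the integers, $h'=\pm1$. The map $s\mapsto\eta Kh(s)$ has Lipschitz constant at most $1/8$. Hence

$$\Psi(s)=s-\eta Kh(s)$$

is a piecewise affine bijection of $\mathbb R^N$, with Jacobian $\rho(h'(s))$. It moves no point by more than $2N$.

Let $b>2N$ be an integer, choose $x$ uniformly in $[0,2b]^N$, and put $s=\Psi^{-1}(x)$. On the cube $[2N,2b-2N]^N$, the density of $s$ is $(2b)^{-N}\rho(h'(s))$. Every sign pattern of $h'$ occupies the fraction $2^{-N}$ of this cube. Thus $s$ lies in the cube with probability $(1-2N/b)^N\ge1-2N^2/b$. Conditionally on this event, $h'(s)$ has exactly the distribution $\pi$, and the fractional parts of the entries of $s$ are uniform.

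Take $b\ge4N^2/\beta$. Except with probability $\beta$, the point $s$ lies in the cube and all its entries are farther than $\beta/(4N)$ from the integers. The iteration $s\leftarrow x+\eta Kh(s)$, started at $x$, determines $s$ to that accuracy in $O(\log(N/\beta))$ steps. Being a contraction, it tolerates errors of the stated size. ∎

The second proof adapts the method of exchangeable pairs for matrix moments. We need the following trace inequality (cf. [14]). For real symmetric matrices $\mathcal X$, $\mathcal Y$, $\mathcal D$ and an integer $q\ge1$,

$$\bigl|\operatorname{tr}\mathcal D(\mathcal X^{2q-1}-\mathcal Y^{2q-1})\bigr|\le\frac q2\operatorname{tr}\Bigl[\bigl(\mathcal D^2+(\mathcal X-\mathcal Y)^2\bigr)\bigl(\mathcal X^{2q-2}+\mathcal Y^{2q-2}\bigr)\Bigr]. \tag{6.1}$$

To verify it, take matrix entries between an eigenbasis of $\mathcal X$ and one of $\mathcal Y$, with eigenvalues $x_i$ and $y_j$. Each entry of $\mathcal X^{2q-1}-\mathcal Y^{2q-1}$ is the corresponding entry of $\mathcal X-\mathcal Y$ times a divided difference, which lies between $0$ and $q(x_i^{2q-2}+y_j^{2q-2})$. Applying $|ab|\le(a^2+b^2)/2$ to each term of the trace gives (6.1).

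*Proof of Lemma 3.3.* Let $W$ be any fixed matrix with $N$ rows and at most $k$ columns. Put

$$\widehat U=(I-\eta K\Sigma)^{-1}U,\qquad\widehat W=(I-\eta K^t\Sigma)^{-1}W,\qquad X=\eta W^t\Sigma\widehat U.$$

Both inverses have norm at most $8/7$. We denote the $e$th rows of $U$, $\widehat U$, $W$, $\widehat W$ by $u_e^t$, $\hat u_e^t$, $w_e^t$, $\hat w_e^t$. Let $\sigma^e$ be $\sigma$ with its $e$th sign reversed.

Only the $e$th column of $I-\eta K\Sigma$ depends on $\sigma_e$. By Cramer's rule,

$$\rho(\sigma)\,\hat u_e(\sigma)\ \text{ does not depend on }\sigma_e. \tag{6.2}$$

The rank one update formulas give

$$\frac{\rho(\sigma^e)}{\rho(\sigma)}=1+2\eta\sigma_e\bigl[(I-\eta K\Sigma)^{-1}K\bigr]_{ee}\in[\tfrac12,2] \tag{6.3}$$

and

$$X(\sigma)-X(\sigma^e)=2\eta\sigma_e\,\hat w_e(\sigma)\,\hat u_e(\sigma^e)^t. \tag{6.4}$$

By (6.2) and (6.3), $\hat u_e(\sigma^e)$ is a scalar multiple of $\hat u_e(\sigma)$, with factor between $1/2$ and $2$.

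Let $\mathcal X=\begin{pmatrix}0&X\\X^t&0\end{pmatrix}$ and $\mathcal X_e=\mathcal X(\sigma^e)$. Let $\mathcal D_e$ be formed in the same way from $\eta w_e\hat u_e^t$, so that $\mathcal X=\sum_e\sigma_e\mathcal D_e$. By (6.2), $\rho\mathcal D_e$ does not depend on $\sigma_e$. Pairing $\sigma$ with $\sigma^e$ therefore gives

$$\mathbb E\operatorname{tr}\mathcal X^{2q}=\frac12\sum_e\mathbb E\Bigl[\sigma_e\operatorname{tr}\mathcal D_e\bigl(\mathcal X^{2q-1}-\mathcal X_e^{2q-1}\bigr)\Bigr].$$

Apply (6.1). In the terms containing $\mathcal X_e^{2q-2}$, change variables from $\sigma$ to $\sigma^e$. By (6.2) and (6.3), this costs at most a factor $2$. Hence

$$\mathbb E\operatorname{tr}\mathcal X^{2q}\le q\,\mathbb E\operatorname{tr}(\mathcal V\mathcal X^{2q-2}),\qquad\mathcal V=\sum_e\bigl(\mathcal D_e^2+(\mathcal X-\mathcal X_e)^2\bigr).$$

These matrices have order at most $2k\le2^q$. Hölder's inequality thus yields

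$$(\mathbb E|X|^{2q})^{1/q}\le q\,(\mathbb E\operatorname{tr}\mathcal V^q)^{1/q}\le2q\,(\mathbb E|\mathcal V|^q)^{1/q}. \tag{6.5}$$

The symmetric matrix formed from $wu^t$ has square $\operatorname{diag}(|u|^2ww^t,\,|w|^2uu^t)$. With $\hat u_*=\max_e|\hat u_e|$, it follows from (6.4) that

$$|\mathcal V|\le C\eta^2\Bigl(\hat u_*^2\,|W|^2+\Bigl|\sum_e(|w_e|^2+|\hat w_e|^2)\,\hat u_e\hat u_e^t\Bigr|\Bigr). \tag{6.6}$$

We use (6.5) twice. First let $W$ be the transpose of the $e$th row of $K$. Since $\widehat U=U+\eta K\Sigma\widehat U$, we then have $X=(\hat u_e-u_e)^t$. As $W$ is a single column of length at most $2$, (6.6) gives $|\mathcal V|\le C\eta^2\hat u_*^2$. Let $\lambda=(\mathbb E\hat u_*^{2q})^{1/(2q)}$. Applying (6.5) for each $e$, we find

$$\lambda\le\sqrt\tau+CN^{1/(2q)}\eta\sqrt q\,\lambda\le\sqrt\tau+\sqrt2\,Cc_0\lambda.$$

For sufficiently small $c_0$, this implies $\lambda\le2\sqrt\tau$.

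The distribution $\pi$ is unchanged when $K$ is replaced by $K^t$. The same moment bound therefore holds for the largest row length $\hat v_*$ of $(I-\eta K^t\Sigma)^{-1}V$.

Now let $W=V$. Since $|V|\le6$ and $|\widehat U|\le7$, (6.6) gives

$$|\mathcal V|\le C\eta^2(\hat u_*^2+\hat v_*^2+\tau).$$

By (6.5), $(\mathbb E|X|^{2q})^{1/q}\le Cq\eta^2\tau\le C\tau$, which proves the lemma. ∎
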